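# Deterministic Additive Inference in Probabilistic Networks with Few Directed Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout and Bodlaender proved a conditional treewidth lower bound for exact inference and left open whether the orientation of the arcs can be exploited. We show that it can be exploited for deterministic approximation. If every node has at most two directed paths to a node $X$, then $\Pr(X=x)$ can be computed within additive error $\varepsilon$ in deterministic time polynomial in the size of the network and $1/\varepsilon$. Treewidth, cardinalities and probability tables are unrestricted, and the lower bound for exact inference persists on these networks.

For any fixed number of paths we obtain quasi-polynomial time. This becomes polynomial if the in-degrees and the cardinalities of the non-root nodes are bounded. The same method approximates, deterministically and in polynomial time, the acceptance probability of an oblivious branching program that reads each variable a bounded number of times, again with additive error.

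## 1 Introduction

The standard algorithms for inference in a probabilistic network $\mathcal B$ take time exponential in the treewidth of its moralised graph [17]. Building on Marx [18], Kwisthout and Bodlaender [15] showed that the exponent cannot be lowered to $o(\mathrm{tw}/\log \mathrm{tw})$ unless the Exponential Time Hypothesis (ETH) fails. They noted that structure in the arc orientation might still be of use.

Their hard networks have such structure. Roots represent the variables of a constraint satisfaction instance, their children test the constraints, and a tree of conjunctions carries the outcomes to the query node. If each test is attached to this tree once, a root has one directed path to the query for each constraint on it. A cubic expander thus gives linear treewidth with only three paths per node.

We ask whether *having few directed paths to the query helps a deterministic algorithm, whatever the tables are*. With one path per node, the ancestors of the query form a polytree and exact inference is easy. With two, the lower bound for exact inference already applies. Our answer is that few paths do help once an additive error $\varepsilon$ is allowed. Forward sampling achieves this error on every network using randomness [13]. We replace the random sample by one that is computed deterministically, with no complexity assumption.

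The closest results known to us are listed in Table 1. The pseudorandom generators of [12, 14] need not inspect the program, but enumerating their seeds takes time $2^{n^{\Omega(1)}}$ even when each variable is read twice. The deterministic algorithm of Dagum and Luby [8] achieves relative error. It excludes extreme probabilities and is quasi-polynomial at bounded depth. Our networks may be deep and may contain deterministic nodes.

| Study | Objects | Task | Result |
|---|---|---|---|
| Kwisthout and Bodlaender [15] | all networks | exact | no exponent $o(\mathrm{tw}/\log\mathrm{tw})$, under the ETH |
| Henrion [13] | all networks | additive, randomised | polynomial time |
| Impagliazzo et al. [14] | branching programs of size $s$ | additive, deterministic | time $2^{s^{1/2+o(1)}}$ |
| Gurjar and Volk [12] | oblivious read-$r$ programs, $n$ variables, polynomial width | additive, deterministic | time $2^{\tilde O(n^{1-1/2^{r-1}})}$ |
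| this paper | oblivious read-$r$ programs, $r$ fixed | additive, deterministic | polynomial time |
| this paper | networks with at most two paths per node | additive, deterministic | polynomial time |

*Table 1: Related results. Additive errors are inverse polynomial.*

Our general theorems concern *unfoldings*, in which nodes are duplicated to lower the width. Duplicating deterministic nodes underlies causal treewidth [5], and splitting stochastic nodes is used to obtain bounds [6]. We duplicate stochastic nodes and still reach any prescribed accuracy.

Several of our tools are known:

- Replacing a mixture by a short average is Maurey's empirical method [19]. It is used for particle filtering in [16]. Yin and Zhang [21] use such a compression, with an oracle for inner products, for deterministic counting.
- Induction through the Cauchy–Schwarz inequality is familiar from [1, 20], and running two copies on shared noise from twin networks [2].
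- Lemma 4.5 adapts column sampling [10] and the hierarchical singular value decomposition [11].

The new point is to organise the compression so that the inner products it needs are simpler instances of the same inference problem.

Section 2 fixes notation and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1 (probabilistic network).** A network $\mathcal B=(\mathbf G,\Gamma)$ consists of a directed acyclic graph on finite-valued variables and, for each node $V$ with parents $\pi(V)$, a full table of rational probabilities $\Pr(V\mid\pi(V))$. The joint distribution is the product of the tables.

We write $\|\mathcal B\|$ for the bit length of the network. A *root* is a node without parents, and the *family* of $V$ is $\{V\}\cup\pi(V)$. The *moralised graph* $\mathbf{G_M}$ joins two nodes whenever they share a family. The problem INFERENCE asks whether $\Pr(X=x)\ge q$. We study the following variant.

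ADDITIVE INFERENCE
**Instance:** A network $\mathcal B$, a joint value assignment $\mathbf e$ to a set $\mathbf E$ of nodes, and $\varepsilon>0$ with $1/\varepsilon$ an integer.
**Output:** A rational number within $\varepsilon$ of $\Pr(\mathbf e)$.

An algorithm is *fully polynomial* if it runs in time polynomial in the input size and $1/\varepsilon$. Such an algorithm decides INFERENCE in polynomial time under the promise that the probability is at inverse polynomial distance from $q$; see [9] for this promise problem. All algorithms below are deterministic.

**Definition 2.2 (decompositions).** A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. It is a *path decomposition* if the tree is a path. Its *width* is the largest bag size minus one. When the vertices are variables, its *load* is the largest number of joint value assignments to a bag.

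Treewidth and pathwidth are the respective minimum widths. For fixed $k$, a decomposition of either kind of width $k$ can be found in linear time if one exists [3]. Every clique, and hence every family, lies in some bag. After removing redundant bags, we may assume that there are no more bags than vertices.

The ETH states that, for some $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

## 3 Approach

The following notion is a graph fibration [4] with bounded fibres.

**Definition 3.1 (unfolding).** An *$r$-unfolding* of $(\mathbf G,\mathbf E)$ is a directed acyclic graph $\mathbf H$ with a map $h$ from its nodes to those of $\mathbf G$ such that

- $h$ maps the parents of each node $V'$ bijectively onto the parents of $h(V')$;
- every node of $\mathbf G$ has at most $r$ preimages, called its *copies*;
- every node of $\mathbf E$ has at least one copy.

A copy has the same set of values as its original.

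For example, take roots $X_1,X_2,X_3$, a child $R_{ij}$ of each pair of roots, and a query node with parents $R_{12},R_{13},R_{23}$. Giving each $R_{ij}$ private copies of its parents yields a 2-unfolding that is a polytree. The polytree algorithm does not solve the original problem, because the two copies of $X_i$ must take the same value. Our main theorems overcome this dependence.

**Theorem 3.2.** *Given an $r$-unfolding $\mathbf H$ and a path decomposition of $\mathbf{H_M}$ of load $W$,* ADDITIVE INFERENCE *can be solved in time $(\|\mathcal B\|W/\varepsilon)^{2^{O(r)}}$.*

**Theorem 3.3.** *Given a 2-unfolding $\mathbf H$ and a tree decomposition of $\mathbf{H_M}$ of load $W$,* ADDITIVE INFERENCE *can be solved in time $(\|\mathcal B\|W/\varepsilon)^{O(1)}$.*

In the following cases no unfolding or decomposition has to be supplied.

**Corollary 3.4.** *Fix $r$. Suppose that each node starts at most $r$ directed paths ending in $\mathbf E$, counting paths of length zero. Then* ADDITIVE INFERENCE *has*

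1. *a fully polynomial algorithm if $r\le2$;*
2. *a fully polynomial algorithm if the in-degrees and the cardinalities of non-root nodes are bounded by a constant;*
3. *an algorithm running in time $(\|\mathcal B\|^{\log\|\mathcal B\|}/\varepsilon)^{O(1)}$ in general.*

**Corollary 3.5.** *Fix $r$ and $k$. Suppose that every root has at most $r$ children, and that deleting the roots from $\mathbf{G_M}$ leaves either a graph of pathwidth at most $k$, or a graph of treewidth at most $k$ whose variables have at most $k$ values. Then* ADDITIVE INFERENCE *has a fully polynomial algorithm, for arbitrary $\mathbf E$.*

**Corollary 3.6.** *Fix $r$. There are fully polynomial algorithms that approximate, within additive error $\varepsilon$, the acceptance probability of oblivious branching programs that read each variable at most $r$ times, and of bounded fan-in formulas in which each variable occurs at most $r$ times.*

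Posteriors follow if the hypotheses hold for $\mathbf E\cup\{X\}$ and $\Pr(\mathbf e)>0$. Estimate $\Pr(x,\mathbf e)$ and $\Pr(\mathbf e)$ within $\delta$, and halve $\delta$ until the second estimate $\hat p$ is at least $2\delta/\varepsilon$. This happens at the latest when $\delta\le\varepsilon\Pr(\mathbf e)/3$. The quotient then has error at most $2\delta/\hat p\le\varepsilon$.

The additive error is needed already for two paths.

**Proposition 3.7.** *Assume the ETH. Consider networks with in-degree at most four, binary non-root nodes, and at most two directed paths from each node to the query. On these networks,* INFERENCE *cannot be solved in time $f(\mathbf{G_M})\|\mathcal B\|^{o(w/\log w)}$, where $w=\mathrm{tw}(\mathbf{G_M})$ and $f$ is computable. Moreover,* ADDITIVE INFERENCE *cannot be solved in time $\|\mathcal B\|^{O(1)}(1/\varepsilon)^{o(1)}$.*

The idea behind Theorem 3.2 is as follows. Each node receives an independent random seed, which all its copies read. We sweep along the decomposition and fix a seed only after its *last* read. We keep a short list of assignments to the fixed seeds. Keeping the list short requires comparing pairs of assignments on the part already swept. In that part every unfixed seed is read at most $r-1$ times, so the comparisons can be made recursively.

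## 4 Complexity of Additive Inference

We first translate networks into a model that is closed under the operations of this recursion. A *seed* is a finite random variable with an explicitly listed, positive rational distribution. Different seeds are independent.

**Definition 4.1 (program).** A *program* $P$ of width $W$ is a rooted tree in which every node has at most two children. Each node has at most $W$ states and reads at most one seed. It also has a table of allowed combinations of its own state, the states of its children, and the value of that seed. One state of the top node is *accepting*.

Given values $u$ of the seeds, a *run* of a subtree is a choice of states that satisfies all its tables. Let $A_{t,s}(u)$ be the number of runs of the subtree at $t$ that give $t$ the state $s$. We require $A_{t,s}(u)\le1$ for all $t,s,u$. The value $P(u)\in\{0,1\}$ is this number for the top node and its accepting state.

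A program is *read-$r$* if every seed is read by at most $r$ nodes. It is a *path program* if no node has two children.

Fixing seeds in a program gives a program, and each $A_{t,s}$ is the value of a program. Two programs with the same tree and the same reads can be multiplied by taking pairs of states. This multiplies the widths and leaves the number of reads unchanged. The expectation of a read-once program can be computed exactly, bottom-up, because disjoint subtrees read independent seeds.

**Lemma 4.2.** *From an $r$-unfolding $\mathbf H$ and a tree decomposition of $\mathbf{H_M}$ of load $W$, one can construct a read-$r$ program $P$ of width $W$ with $\mathbb E P=\Pr(\mathbf e)$, in time polynomial in $r$, $\|\mathcal B\|$ and $W$. A path decomposition yields a path program.*

*Proof.* For a node $V$, cut $[0,1)$ at all partial sums of all rows of its table. The seed $U_V$ selects one of the resulting intervals with probability equal to its length. Given values of the parents, let $\varphi_V(\pi(V),U_V)$ be the $j$th value of $V$ if this interval lies between the $(j-1)$th and $j$th partial sums of the corresponding row. The equations $V=\varphi_V(\pi(V),U_V)$ generate the joint distribution of $\mathcal B$.

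On each copy $V'$ of $V$ impose the equation $V'=\varphi_V(\pi(V'),U_V)$. By induction along a topological order, these equations have a unique solution, in which every copy has the value of its original.

Add an empty bag as the top of the decomposition, at one end if it is a path. Duplicate bags so that no node has more than two children. For each $V'$, choose a bag containing its family and insert directly above it a new node $\tau(V')$ with the same bag.

The states of a node are the assignments to its bag. Its table requires agreement with its children on common variables. In addition, $\tau(V')$ reads $U_{h(V')}$ and checks the equation of $V'$. If $h(V')\in\mathbf E$, it also checks that $V'$ has the value prescribed by $\mathbf e$. Each seed is read at most $r$ times.

Fix the seeds and a state of a node $t$. Suppose $V'$ occurs below $t$ but not in the bag of $t$. Then $V'$ occurs only below $t$, so its equation is checked there and its parents occur there. Induction along a topological order now determines every variable in the subtree. Hence $A_{t,s}\le1$. An accepting run exists exactly when the solution of the equations agrees with $\mathbf e$. □

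The next lemma shortens a list of partial assignments. Let $t$ be a node of a program $P$ of width $W$, and let $D$ be a set of seeds that are read only in the subtree at $t$. Let $Y$ be the other seeds read in this subtree, and $Z$ all remaining seeds. For assignments $a,a'$ to $D$ and a state $s$ of $t$, put
$$\kappa_s(a,a')=\mathbb E_y\,[A_{t,s}(a,y)\,A_{t,s}(a',y)],\tag{1}$$
where $y$ has the original distribution of $Y$.

**Lemma 4.3.** *Let $p$ be a rational distribution on assignments $a_1,\dots,a_m$ to $D$. Given all $\kappa_s(a_i,a_j)$ within $1/M$, one can compute a list of $M$ of these assignments, with repetitions, in time polynomial in $M$ and the size of the data. The list has the following property. Let $D$, $Y$ and $Z$ be independent, with $Y$ distributed as originally and $Z$ arbitrarily. Then replacing $p$ by the uniform distribution on the list changes $\mathbb E P$ by at most $3W/\sqrt M$.*

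*Proof.* Regard $v_i=(A_{t,s}(a_i,y))_{s,y}$ as a vector, with inner product $\langle v,v'\rangle=\mathbb E_y\sum_s v_{s,y}v'_{s,y}$. Then $\|v_i\|^2\le W$, and we know each $\langle v_i,v_j\rangle$ within $W/M$. Let $\bar v=\sum_i p_iv_i$. By expanding, we obtain numbers $C_{ij}$ within $4W/M$ of $\langle v_i-\bar v,v_j-\bar v\rangle$.

For indices $i_1,\dots,i_M$, put
$$\Delta=\frac1M\sum_k v_{i_k}-\bar v,\qquad \Psi=\frac1{M^2}\sum_{k,l}C_{i_ki_l}.$$
We always have $|\Psi-\|\Delta\|^2|\le4W/M$. For independent indices drawn from $p$, we have $\mathbb E\|\Delta\|^2\le W/M$, so $\mathbb E\Psi\le5W/M$.

Fix the indices one at a time without increasing the conditional expectation of $\Psi$. This expectation is computable exactly, since each term involves at most two indices. The resulting list has $\|\Delta\|^2\le9W/M$.

Counting runs gives
$$P(a,y,z)=\sum_s A_{t,s}(a,y)\,B_s(y,z),$$
where $B_s$ counts the accepting completions outside the subtree. The factor $B_s$ does not depend on $a$, since $D$ is not read outside. If $\Delta_{s,y}\ne0$, then $A_{t,s}(a_i,y)=1$ for some $i$, and so $B_s(y,z)\le P(a_i,y,z)\le1$. The change in $\mathbb EP$ is therefore at most
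$$\mathbb E_y\sum_s|\Delta_{s,y}|\le\sqrt W\,\|\Delta\|\le 3W/\sqrt M.\qquad\square$$

From now on, $L$ denotes the number of nodes of a program. The number $Q\ge2$ bounds $L$, the width $W$, the bit length of each seed's distribution, and $1/\varepsilon$. Unread seeds are discarded. We write $D_t$ for the set of all seeds that are read only in the subtree at $t$.

**Theorem 4.4.** *The expectation of a read-$r$ path program can be computed within $\varepsilon$ in time $Q^{O(12^r)}$.*

*Proof.* We use induction on $r$. For $r=0$ we evaluate the program. Otherwise put $M=\lceil(6LW/\varepsilon)^2\rceil$.

We process the nodes bottom-up and compute for each $t$ a list $\Lambda_t$ of $M$ assignments to $D_t$. After this step, the *current distribution* is uniform on $\Lambda_t$ and gives all other seeds their original, independent distributions.

To process $t$, take the uniform distribution on the list of its child, or the empty assignment if $t$ is the leaf. The only seed of $D_t$ that can still be missing is the one read at $t$. If it is missing, extend each assignment by all values of this seed, with their probabilities. This describes the same current distribution using at most $MQ$ assignments to $D_t$. Apply Lemma 4.3 with $D=D_t$ to obtain $\Lambda_t$.

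We must supply the numbers (1). Each is the expectation of a product of two restrictions of the subtree at $t$. This product is a path program of width $W^2$ with at most $L$ nodes. Each of its seeds lies outside $D_t$, and so is read by $P$ at least once above $t$. The product is therefore read-$(r-1)$, and we approximate its expectation within $1/M$ by induction.

At the top node all seeds are fixed, and we output the average of $P$ over the list. The total error is at most $3LW/\sqrt M\le\varepsilon$.

There are $Q^{O(1)}$ recursive calls, each with parameter at most $Q^{12}$. Each returns $0$, $1$ or an average of zeros and ones over a list, so bit lengths remain polynomial. The running time satisfies $T_r(Q)\le Q^{O(1)}(1+T_{r-1}(Q^{12}))$, which gives the bound. □

In a tree, the two reads of a seed may lie below different children of a node. We must then compare two read-once programs whose trees are unrelated. This requires a second technique.

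**Lemma 4.5.** *Let $f$ and $g$ be read-once programs on a common set of seeds, possibly with different trees, each with at most $L$ nodes and width $W$. Then $\mathbb E[fg]$ can be computed within $\varepsilon$ in time $Q^{O(1)}$.*

*Proof.* Inner products and norms refer to the original distributions of the seeds. We use the following observation.

(∗) Take at most four copies of $g$. For every seed, give each copy either a constant or one of two independent versions of that seed. Then the expectation of the product can be computed exactly in polynomial time.

Indeed, the product is a program of width at most $W^4$ on the tree of $g$. It is read-once if the two versions of each seed are regarded as a single seed.

*Choosing subspaces.* Put $M=\lceil L^4W^2/\varepsilon^4\rceil$. Fix a node $t$ of $f$. Let $x$ range over assignments to the seeds read in its subtree, and $z$ over assignments to all other seeds. Write $g_z=g(\cdot,z)$ and
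$$\rho=\mathbb E_z\,[g_z\otimes g_z],\qquad \hat\rho=\frac1M\sum_{k=1}^M g_{z_k}\otimes g_{z_k}.$$
For independent random $z_1,\dots,z_M$, we have $\mathbb E\|\hat\rho-\rho\|^2\le1/M$. This squared norm expands into averages of terms
$$\langle g_z,g_{z'}\rangle^2=\mathbb E_{x,x'}\,[g(x,z)g(x,z')g(x',z)g(x',z')].$$
By (∗), its conditional expectation is computable after any coordinates of the $z_k$ have been fixed. Fixing these coordinates one at a time, we find $z_1,\dots,z_M$ with $\|\hat\rho-\rho\|\le M^{-1/2}$.

Let $\Pi_t$ be the orthogonal projection onto the span of the $g_{z_k}$. If $\|\phi\|\le1$ and $\psi=\phi-\Pi_t\phi$, then $\langle\psi\otimes\psi,\hat\rho\rangle=0$. Hence
$$\mathbb E_z\langle\psi,g_z\rangle^2=\langle\psi\otimes\psi,\rho-\hat\rho\rangle\le M^{-1/2}.\tag{2}$$
We let $\Pi_t$ act on functions of all seeds by applying it in $x$ for each fixed $z$. This is again an orthogonal projection.

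*Bounding the error.* Apply all the $\Pi_t$ to $f$, children before parents. Let $F$ be the function just before $\Pi_t$ is applied. Then $\|F\|\le\|f\|\le1$.

Since $f$ is read-once, it is a sum of at most $W$ products of a function of $x$ and a function of $z$. Every earlier projection acts only on coordinates of $x$ or only on coordinates of $z$, so $F$ has the same form. Its singular value decomposition is
$$F=\sum_{i\le W}\sigma_i\,\phi_i(x)\chi_i(z),$$
with $\|\phi_i\|=\|\chi_i\|=1$, $\sigma_i\ge0$ and $\sum_i\sigma_i^2\le1$. By (2) and the Cauchy–Schwarz inequality,
$$|\langle F-\Pi_tF,\,g\rangle|\le\sum_i\sigma_iM^{-1/4}\le\sqrt W\,M^{-1/4}\le\varepsilon/L.$$
The final function $\tilde f$ therefore satisfies $|\langle\tilde f,g\rangle-\mathbb E[fg]|\le\varepsilon$.

*Computing the answer.* Let $T_t$ be the 0/1 table of $f$ at $t$, and $u$ the seed read there. For a node with children $t_1,t_2$, define
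$$\tilde A_{t,s}=\Pi_t\sum_{s_1,s_2}T_t(s,s_1,s_2,u)\,\tilde A_{t_1,s_1}\tilde A_{t_2,s_2}.$$
Omit the corresponding arguments and factors if there are fewer children or no seed. Then $\tilde f$ is this function at the top node and its accepting state.

At each node, use the Gram matrix to choose a basis among the $g_{z_k}$, and store each $\tilde A_{t,s}$ by its coordinates. To apply $\Pi_t$, we need the inner product of each basis vector at $t$ with each product of basis vectors of the children and an indicator of a value of $u$. These numbers and the Gram matrices are given by (∗).

Inverting the Gram matrix gives, at each node, a multilinear map from the children's coordinates to its own. The coefficients of this map have polynomial bit length and do not depend on those coordinates. Each map is used once, so bit lengths over common denominators only add up along the tree. A last application of (∗) gives $\langle\tilde f,g\rangle$. □

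**Theorem 4.6.** *The expectation of a read-twice program can be computed within $\varepsilon$ in time $Q^{O(1)}$.*

*Proof.* Split each node with two children into two nodes. The lower one reads nothing and records the pair of its children's states. The upper one applies the old table. This at most doubles $L$ and squares $W$, and we use these letters for the new values. Put $M=\lceil(6LW/\varepsilon)^2\rceil$.

We again compute lists $\Lambda_t$ of assignments to $D_t$, bottom-up. The current distribution chooses independently from the lists of the maximal processed subtrees and leaves all other seeds as they were. Lists of subtrees disjoint from the subtree at $t$ concern only seeds that are not read in the latter. These seeds belong to $Z$ in Lemma 4.3, so that lemma applies.

A node with at most one child is treated as in Theorem 4.4. The numbers (1) are now expectations of read-once programs and are computed exactly.

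Suppose $t$ has children $t_1,t_2$. First apply Lemma 4.3 to $\Lambda_{t_1}\times\Lambda_{t_2}$, with $D=D_{t_1}\cup D_{t_2}$. Then add the remaining seeds of $D_t$ to $D$ one at a time, applying the lemma after each addition. For a state $s=(s_1,s_2)$, the number (1) equals $\mathbb E[f_1f_2]$, where
$$f_i(y)=A_{t_i,s_i}(a,y)\,A_{t_i,s_i}(a',y).$$
A seed that is read twice in the subtree at $t_i$ belongs to $D_{t_i}$ and is already fixed. Thus $f_1$ and $f_2$ are read-once programs of width $W^2$. Lemma 4.5 supplies $\mathbb E[f_1f_2]$ within $1/M$ in polynomial time.

Lemma 4.3 is applied at most $2L$ times in total. The average of $P$ over the final list therefore has error at most $6LW/\sqrt M\le\varepsilon$. □

*Proof of Theorems 3.2 and 3.3.* Combine Lemma 4.2 with Theorems 4.4 and 4.6, respectively. □

*Proof of Corollaries 3.4–3.6.* We use two operations on decompositions.

(i) A tree decomposition with $m$ bags and load $W$ gives a path decomposition of load at most $W^{1+\log_2m}$. To see this, remove a bag that leaves components of at most $m/2$ bags. Convert the components recursively, concatenate the results, and add the removed bag to every bag. For constant $W$ the new load is polynomial in $m$.

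(ii) Suppose every root of $\mathbf H$ has at most one child. A path decomposition of $\mathbf{H_M}$ minus the roots extends to $\mathbf{H_M}$ at the cost of a factor $\|\mathcal B\|$ in the load. For each non-root node, duplicate in place an original bag containing the non-root members of its family, and add its root parents to the duplicate. Childless roots receive their own bags at the end.

For Corollary 3.4, let the nodes of $\mathbf H$ be the directed paths ending in $\mathbf E$. Map each path to its first node, and let its parents be its extensions by one arc at the front. This is an $r$-unfolding in which every node has at most one child. Its families therefore form a tree decomposition of load at most $\|\mathcal B\|$.

Part 1 follows from Theorem 3.3, and part 3 from (i) and Theorem 3.2. For part 2, deleting the roots leaves constant load. Apply (i), then (ii), then Theorem 3.2.

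For Corollary 3.5, give each child of a root a private copy of that root, and keep childless roots. This is an $r$-unfolding, and it does not change the moralised graph on the non-root nodes. That graph has a path decomposition of polynomial load, computable by [3] and, in the second case, by (i). Apply (ii) and Theorem 3.2.

For Corollary 3.6, an oblivious branching program is a path program with its start state at the leaf, so Theorem 4.4 applies. Formulas are covered by part 2 of Corollary 3.4. □

*Proof of Proposition 3.7.* We modify the construction of [15]. Take a binary constraint satisfaction instance with one non-empty relation per edge of its primal graph. For each edge, create a root that is uniform on the allowed pairs. For each variable, create a binary node that is true exactly when the roots of its incident edges agree on its value. Combine these nodes by a chain of conjunctions ending in $X$.

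Every node has at most two directed paths to $X$. If the instance is unsatisfiable, then $\Pr(X=\text{true})=0$. Otherwise this probability is at least the probability $q$ of a single assignment to the roots. For a primal graph of bounded degree on $k$ vertices, the network has polynomial size and $O(k)$ nodes.

Marx [18] proved that, under the ETH, binary constraint satisfaction cannot be solved in time $f(G)\|\mathcal I\|^{o(\mathrm{tw}(G)/\log\mathrm{tw}(G))}$ on any recursively enumerable class of primal graphs of unbounded treewidth. Apply this to a computable family of cubic expanders, whose treewidth is $\Theta(k)$. Since $w=O(k)$, the first claim follows.

Under the ETH, 3-colouring graphs of maximum degree four has no $2^{o(k)}$ algorithm [7, Theorem 3.1]. For these instances $q\ge6^{-2k}$. Taking $\varepsilon=6^{-2k}/3$ gives the second claim. □

## 5 Conclusion

With two directed paths from each node to the query, treewidth still governs exact inference under the ETH, but it has no bearing on whether deterministic additive approximation takes polynomial time. More generally, such an approximation can use the load of a given path decomposition of any bounded unfolding in place of the load of the network itself.

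The exponents of our algorithms are large and grow exponentially with $r$. Removing the bound on $r$ from part 2 of Corollary 3.4 would derandomise additive counting for all Boolean formulas.

We leave two questions open. The first is whether Theorem 3.3 extends to every fixed $r$, which would make part 3 of Corollary 3.4 polynomial. The second is how hard it is to find an $r$-unfolding of small width.
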